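\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\X}{\bm{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pv}{\mathrm{p.v.}\!}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Ridge Equivalence for Robust Regression\\ over Averaged Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bertsimas and Ma showed that averaging the least squares loss over certain uncertainty sets gives ridge regression. For Schatten $p$-norm sets, their result is asymptotic and requires as many features as samples. We determine the regularization strength of these sets for any $n$ samples, any $k$ features and any $1\le p\le\infty$. Our formula has relative error at most $C/(n+k)$, where $C$ is an absolute constant, and this order is optimal. We also characterize the sets that give ridge regression and compute the exact strength of all entrywise $\ell_p$ and budget sets. Finally, we extend the equivalence beyond the squared loss. Over any isotropic convex set, averaging the $q$-th power of the residual norm, $1\le q\le c\sqrt n$, gives the same ridge estimator up to an error of order $q/n$.
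\end{abstract}

\section{Introduction}
A regression model is usually fitted to data that were recorded with error. Robust optimization describes this error by a set $\U$ of possible perturbations of the data matrix, and guards against the worst of them. Bertsimas and Ma (2023) proposed to average over $\U$ instead. Their main result is that, for the ellipsoidal, box, diamond, budget and Schatten sets, the averaged least squares problem is ridge regression, with a strength $\lambda$ that can be read from the geometry of $\U$.

Three questions remain. First, their Schatten result concerns square data matrices in the limit of large dimension, and expresses $\lambda$ through a ratio of high-dimensional integrals. What is $\lambda$ for a data matrix of a given size, which is rarely square? Second, exactly which sets give ridge regression? Third, does ridge regression come from the averaging, or only from the choice of the squared loss?

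In this work we answer these questions. The first is the hardest, since it asks for the second moment of a rectangular Schatten ball. Our main result, Theorem \ref{main}, reduces this moment to one scalar equation, with an optimal error bound that is uniform in $p$ and in the shape of the matrix.

\subsection{Related Literature}
\subsubsection{Robustness and Ridge Regression}
El Ghaoui and Lebret (1997) related worst-case least squares to regularization, and Bertsimas and Copenhaver (2018) characterized when such equivalences hold. The observation that centered noise in the inputs acts as a quadratic penalty is classical (Bishop 1995). We follow the formulation of Bertsimas and Ma (2023).

\subsubsection{Moments of Schatten Balls}
For square matrices, K\"onig et al.\ (1998) found the order of the second moment, Kabluchko et al.\ (2020) found the asymptotic volume, and Dadoun et al.\ (2023, Theorem 1.1) found the limit of the normalized second moment for each fixed $p$. Finer expansions of moment ratios and volumes are known for self-adjoint matrices (Dadoun et al.\ 2023; Dworaczek Guera et al.\ 2025; Sonnleitner 2025).

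The closest work on rectangular matrices is Juhos et al.\ (2024). They treat the isotropic constant for $p=\infty$ and prove large deviation principles for the singular values for all $p$. We know of no earlier evaluation of the rectangular second moment for general $p$. Even for square matrices, we know of no earlier rate that is uniform in $p$.

\subsubsection{Log-Gases and Concentration}
The singular values form a log-gas, and we borrow several tools from that subject. The construction of the equilibrium measure is classical (Saff and Totik 1997). Integration by parts was used on Schatten balls by K\"onig et al.\ (1998), following Aomoto (1987). Combining it with the linearized equilibrium equation is the method of Johansson (1998); see also Bekerman et al.\ (2018). The convexity of the logarithmic energy under monotone couplings is used by Ledoux and Popescu (2009) and Guillin et al.\ (2023). What we add is a pair of exact identities for such a coupling, (\ref{id1}) and (\ref{id2}), and estimates that hold uniformly as $p$ and the shape vary.

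Our result on other losses uses the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (Bizeul et al.\ 2026), which builds on a criterion of Song and Zhang. None of our other results depends on it.

\subsection{Contributions}
\begin{itemize}
\item We give the strength of every Schatten set, for all $n,k,p$, with the optimal relative error $C/(n+k)$ (Theorem \ref{main}).
\item We give a necessary and sufficient condition for the ridge equivalence. Symmetry of the set turns out to be neither necessary nor sufficient (Theorem \ref{char}).
\item We give the exact strength of all entrywise $\ell_p$ and budget sets. These computations are elementary, and they correct two constants of Bertsimas and Ma (Theorem \ref{entry}).
\item We show that other powers of the residual norm, including the unsquared norm, give the same ridge estimator up to an error $O(q/n)$ (Theorem \ref{powers}).
\end{itemize}

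\subsection{Structure of the Paper}
Sections 2 and 3 define the uncertainty sets and the averaged problem. Section 4 gives the results on integrals over these sets, and Section 5 derives the regression theorems. Section 6 evaluates the main formula in special cases, and Section 7 concludes. The Schatten estimate is proved in the Appendix.

\section{Brief Overview of Uncertainty Sets}
\subsection{Norms}
For $\D\in\R^{n\times k}$, let $\|\D\|_{F_p}$ be the $\ell_p$ norm of its entries and $\|\D\|_{\mathcal S_p}$ the $\ell_p$ norm of its singular values. Throughout,
\[
m=\min\{n,k\},\qquad N=\max\{n,k\},\qquad d=nk .
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $p$.

\subsection{Global-Robustness Sets}
An uncertainty set is a compact subset of $\R^{n\times k}$ of positive volume. For $\rho,\gamma>0$ and $1\le p\le\infty$, the entrywise, Schatten and budget sets are
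\begin{gather*}
\U_{F_p}=\{\D:\|\D\|_{F_p}\le\rho\},\qquad
\U_{\mathcal S_p}=\{\D:\|\D\|_{\mathcal S_p}\le\rho\},\\
\U_B=\{\D:\|\D\|_{F_1}\le\gamma,\ \|\D\|_{F_\infty}\le\rho\}.
\end{gather*}
The diamond, ellipsoidal and box sets are $\U_{F_1}$, $\U_{F_2}$ and $\U_{F_\infty}$.

\section{Robust Optimization under Averaged Uncertainty}
\subsection{The Averaged Problem}
We write $\E$ for the average with $\D$ uniform on $\U$.

\begin{definition}
Given $\X\in\R^{n\times k}$, $\y\in\R^n$ and $q\ge1$, the averaged problem is to minimize
\[
A_q(\bb)=\E\,\|\y-(\X+\D)\bb\|_2^q
\]
over $\bb\in\R^k$. The set $\U$ \emph{induces ridge regression with strength $\lambda$} if
\[
A_2(\bb)=\|\y-\X\bb\|_2^2+\lambda\|\bb\|_2^2\qquad\text{for all }\X,\y,\bb .
\]
\end{definition}

\subsection{Connection to the Worst Case}
Over $\U_{\mathcal S_p}$, the largest value of $\|\y-(\X+\D)\bb\|_2$ is $\|\y-\X\bb\|_2+\rho\|\bb\|_2$ (El Ghaoui and Lebret 1997; Bertsimas and Copenhaver 2018). It is attained at a matrix of rank one, so it does not depend on $p$. The average involves all the singular values, and it does depend on $p$. Note also that the direct counterpart of this worst-case problem is $A_1$, whereas Bertsimas and Ma study $A_2$.

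\section{General Results over Uncertainty Sets}
\subsection{First-Order Functions and Cross Moments}
\begin{definition}
The set $\U$ is \emph{isotropic} if the entries of $\D$ have mean zero, are uncorrelated, and have equal variances. In that case $\E\D^\top\D=\lambda\bm I$ with $\lambda=\E\|\D\|_{F_2}^2/k$, and each entry has variance $\lambda/n$.
\end{definition}

The following fact is standard.

\begin{lemma}\label{iso}
The sets $\U_{F_p}$, $\U_{\mathcal S_p}$ and $\U_B$ are isotropic.
\end{lemma}
\begin{proof}
Each set is invariant under changing the sign of a row or a column, so the means and correlations vanish. Each is invariant under permuting rows and permuting columns, so the variances agree.
\end{proof}

\subsection{Quadratic Functions over Entrywise Sets}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $F$ be continuous and positively homogeneous of degree $j\geq0$. Writing $e^{-\|\bm x\|^p}=\int_{\|\bm x\|^p}^\infty e^{-t}\dd t$ gives the well-known formula
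\begin{equation}\label{radial}
\int_{\R^d}F(\bm x)e^{-\|\bm x\|^p}\dd\bm x=\Gamma\Big(1+\frac{d+j}p\Big)\int_{\|\bm x\|\le1}F(\bm x)\dd\bm x .
\end{equation}

\begin{lemma}[see Barthe et al.\ 2005]\label{lp}
Over $\U_{F_p}$ with $p<\infty$,
\[
\E\|\D\|_{F_2}^2=d\rho^2\,\frac{\Gamma(3/p)\,\Gamma(1+d/p)}{\Gamma(1/p)\,\Gamma(1+(d+2)/p)} .
\]
\end{lemma}
\begin{proof}
Apply (\ref{radial}) to $F=x_1^2$ and to $F=1$. The left sides factor over the coordinates, and their ratio is $\Gamma(3/p)/\Gamma(1/p)$.
\end{proof}

\begin{lemma}\label{budget}
Let $g_j=\max\{\gamma-j\rho,0\}$ and $w_j=(-1)^j\binom dj g_j^d$. Over $\U_B$,
\begin{equation}\label{budgeteq}
\E\|\D\|_{F_2}^2=\frac1{\sum_{j=0}^dw_j}\sum_{j=0}^dw_j\Big(j\rho^2+\frac{2j\rho g_j}{d+1}+\frac{2dg_j^2}{(d+1)(d+2)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By symmetry we may restrict to nonnegative entries. Apply inclusion--exclusion to the conditions $x_i>\rho$ inside the simplex $\{\bm x\ge0:\sum x_i\le\gamma\}$. Up to a null set, the region where $j$ given coordinates exceed $\rho$ is the simplex $\{\bm x\ge0:\sum x_i\le g_j\}$, shifted by $\rho$ in those coordinates. That simplex has volume $g_j^d/d!$, and its coordinates have mean $g_j/(d+1)$ and second moment $2g_j^2/((d+1)(d+2))$.
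\end{proof}

\subsection{Quadratic Functions over Schatten Sets}
Let $1\le p<\infty$ and $s=p/2$. For $0\le a\le1$, let
\[
T=\frac{1+a}2+\frac{1-a}2\cos\theta,\qquad \theta\text{ uniform on }[0,\pi],
\]
and put $M_r(a)=\E T^r={}_2F_1(-r,\tfrac12;1;1-a)$.

\begin{lemma}\label{endpoint}
The function $\psi(a)=\sqrt a\,M_{s-1}(a)/M_s(a)$, with $\psi(0)=0$, is a continuous increasing bijection of $[0,1]$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

From now on, $a$ is the unique solution of
\begin{equation}\label{aeq}
\psi(a)=\frac{N-m}{N+m}.
\end{equation}
Define
\begin{equation}\label{Lambda}
\Lambda_p(n,k)=\frac p{p+2}\cdot\frac{N(1-\sqrt a)^2+m(1+\sqrt a)^2}4\left(\frac{N+m}{Nm\,M_{p/2}(a)}\right)^{2/p},
\end{equation}
and $\Lambda_\infty(n,k)=nk/(n+k)$.

\begin{lemma}\label{schatten}
For all $n,k\ge1$ and $1\le p\le\infty$, over $\U_{\mathcal S_p}$,
\[
\left|\frac{\E\|\D\|_{F_2}^2}{\rho^2\Lambda_p(n,k)}-1\right|\le\frac C{n+k}.
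\]
For $p=\infty$ we have exactly $\E\|\D\|_{F_2}^2=\rho^2nk/(n+k+1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsection{General Functions}
We use the following case of the Kannan--Lov\'asz--Simonovits inequality.

\begin{theorem}[Bizeul et al.\ 2026, Theorem 1.1]\label{kls}
There is an absolute constant $C_0$ such that, if $\bm x$ is uniform on a convex body of any dimension and $f$ is locally Lipschitz, then
\[
\Var f(\bm x)\le C_0\,\|\Cov(\bm x)\|_{\mathrm{op}}\ \E\|\nabla f(\bm x)\|_2^2 .
\]
\end{theorem}

\section{Linear Regression}
\subsection{Characterization of the Equivalence}
\begin{theorem}[Sets that induce ridge regression]\label{char}
For an uncertainty set $\U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\E\D=\bm0$ and $\E\D^\top\D=\lambda\bm I$ for some $\lambda>0$.
\item[(b)] $\U$ induces ridge regression with some strength $\lambda>0$.
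\item[(c)] For every $\X,\y$, the minimizer of $A_2$ is a ridge estimator for some positive strength, which may depend on $\X,\y$.
\end{enumerate}
The values of $\lambda$ in (a) and (b) agree.
\end{theorem}
\begin{proof}
Let $\bar\D=\E\D$ and $\bm Q=\E(\D-\bar\D)^\top(\D-\bar\D)$. The matrix $\bm Q$ is positive definite because $\U$ has positive volume, and
\[
A_2(\bb)=\|\y-(\X+\bar\D)\bb\|_2^2+\bb^\top\bm Q\bb .
\]
Thus (a) implies (b) with the same $\lambda$, and (b) clearly implies (c).

Assume (c). When $\X=\bm0$, every ridge estimator is zero. Hence $\bar\D^\top\y=\bm0$ for all $\y$, so $\bar\D=\bm0$. Given $\bm v\ne\bm0$, take $\X=\bm e_1(\bm Q\bm v)^\top$ and $\y=(1+\bm v^\top\bm Q\bm v)\bm e_1$. Then $\X^\top(\y-\X\bm v)=\bm Q\bm v$, so $\bm v$ minimizes $A_2$. By (c), the left side is also a multiple of $\bm v$. Every nonzero vector is therefore an eigenvector of $\bm Q$, which gives (a).
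\end{proof}

\begin{remark}
Bertsimas and Ma separate their positive and negative results by the symmetry $\U=-\U$. This is not the exact dividing line. A centered box whose columns have different widths is symmetric and fails (a). A centered regular simplex with $d\ge2$ is not symmetric, but it is isotropic, since its symmetry group acts irreducibly.
\end{remark}

\subsection{Equivalence with Linear Ridge Regression}
\begin{theorem}[Entrywise sets]\label{entry}
For $1\le p<\infty$, the set $\U_{F_p}$ induces ridge regression with strength
\[
\lambda=n\rho^2\,\frac{\Gamma(3/p)\,\Gamma(1+nk/p)}{\Gamma(1/p)\,\Gamma(1+(nk+2)/p)},
\]
and $\U_{F_\infty}$ does so with $\lambda=n\rho^2/3$. For all $\rho,\gamma>0$, the set $\U_B$ does so with $\lambda$ equal to (\ref{budgeteq}) divided by $k$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{char} with Lemmas \ref{iso}--\ref{budget}. In the box, each entry is uniform on $[-\rho,\rho]$.
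\end{proof}

\begin{remark}
The diamond and box values agree with those of Bertsimas and Ma. For the ellipsoid we obtain $n\rho^2/(nk+2)$ in place of their $1/k$, which lacks the necessary scaling by $\rho^2$. Formula (\ref{budgeteq}) replaces their budget expression, which omits the dependence on $k$.
\end{remark}

We now state the main result.

\begin{theorem}[Schatten sets of every shape]\label{main}
There is an absolute constant $C$ with the following property. For all $n,k\ge1$, $1\le p\le\infty$ and $\rho>0$, the set $\U_{\mathcal S_p}$ induces ridge regression with strength
\[
\lambda=\frac{\rho^2\Lambda_p(n,k)}k\,(1+\eta),\qquad|\eta|\le\frac C{n+k},
\]
where $\Lambda_p$ is given by (\ref{aeq}) and (\ref{Lambda}). For every $n$ and $k$, the bound is optimal up to the value of $C$, since $\eta=-1/(n+k+1)$ when $p=\infty$.
\end{theorem}
\begin{proof}
By Lemma \ref{iso} and Theorem \ref{char}, the equivalence holds with $\lambda=\E\|\D\|_{F_2}^2/k$. Apply Lemma \ref{schatten}.
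\end{proof}

\subsection{Beyond the Squared Loss}
The next theorem applies to all the sets in Theorems \ref{entry} and \ref{main}, with the strengths found there. It places no condition on $k$, on the data, or on the size of the set.

\begin{theorem}[Other powers of the residual]\label{powers}
Let $\U$ be convex and isotropic, with strength $\lambda$, and let $\bb_2$ be the corresponding ridge estimator. If $1\le q\le c\sqrt n$, then every minimizer $\bb_q$ of $A_q$ satisfies
\[
\Big(\|\X(\bb_q-\bb_2)\|_2^2+\lambda\|\bb_q-\bb_2\|_2^2\Big)^{1/2}\le\frac{Cq}n\Big(\|\y-\X\bb_2\|_2^2+\lambda\|\bb_2\|_2^2\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
If $\y=\bm0$, both estimators vanish. Otherwise, rescale $\y$ and the estimators so that $A_2(\bb_q)=1$. In particular $\lambda\|\bb_q\|_2^2\le1$. Let $K$ be the left side of the claim, and put
\[
\bm v=\bb_2-\bb_q,\quad \bm z=\y-(\X+\D)\bb_q,\quad W=\|\bm z\|_2,\quad Y=\bm z^\top(\X+\D)\bm v .
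\]
Then $\E W^2=1$ and $\E\|(\X+\D)\bm v\|_2^2=K^2$. Since $A_2$ is quadratic with minimizer $\bb_2$, we also have $\E Y=K^2$ and $A_2(\bb_2)=1-K^2$. As $W>0$ almost surely, the optimality of $\bb_q$ gives $\E[W^{q-2}Y]=0$.

The gradient of $Y$ in $\D$ is $\bm z\bm v^\top-(\X+\D)\bm v\bb_q^\top$, and $W$ is $\|\bb_q\|_2$-Lipschitz in $\D$. The covariance of $\D$ is $(\lambda/n)\bm I$. So Theorem \ref{kls} gives, for continuous piecewise smooth $f$,
\begin{equation}\label{vars}
\Var Y\le\frac{4C_0K^2}n,\qquad\Var f(W)\le\frac{C_0}n\,\E f'(W)^2 .
\end{equation}
The choice $f(w)=w$ gives $\E W\ge(\E W)^2\ge1-C_0/n$, so $\E(W-1)^2\le2C_0/n$. The choice $f(w)=(w-1)^2$ then gives $\E(W-1)^4\le C/n^2$. Hence $\mathbb P(W<1/2)\le C/n^2$.

Now take $f(w)=\max\{w,1/2\}^{q-2}$. Since $|f'|\le2qf$ and $q\le c\sqrt n$ with $c$ small, (\ref{vars}) yields
\[
\Var f(W)\le\frac{Cq^2}n\,(\E f(W))^2 .
\]
Moreover $\E f(W)\ge3/16$. For $q\ge4$ this follows from Jensen's inequality. For $q\le4$ it holds because $f\ge1/4$ on $[0,2]$ and $\mathbb P(W\le2)\ge3/4$.

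When $W<1/2$, both $Wf(W)$ and $W^{q-1}$ lie in $[0,1]$. Therefore
\[
|\E[f(W)Y]|=\big|\E[(f(W)-W^{q-2})Y]\big|\le\E\big[\mathbf 1_{W<1/2}\|(\X+\D)\bm v\|_2\big]\le\frac{CK}n .
\]
By the Cauchy--Schwarz inequality,
\[
K^2\,\E f(W)=\E[f(W)Y]-\Cov(f(W),Y)\le\frac{CK}n+\frac{CqK}n\,\E f(W).
\]
Thus $K\le Cq/n$. For small $c$ this also gives $A_2(\bb_2)=1-K^2\ge1/2$, and the claim follows.
\end{proof}

\begin{remark}
The order $1/n$ cannot be improved. Take $k=1$, $\X=\y=\bm e_1$, and the Euclidean ball with $\lambda=2$. Then $A_2=(1-\beta)^2+2\beta^2$ and
\[
A_4=A_2^2+\frac8n\beta^2(1-\beta)^2+\frac{16}{n(n+4)}\beta^4 .
\]
Hence $\beta_2=1/3$ and $\beta_4=1/3-4/(27n)+O(n^{-2})$.
\end{remark}

\section{Explicit Cases}
By Lemma \ref{endpoint}, equation (\ref{aeq}) can always be solved by bisection. In several cases it has a closed-form solution.
\begin{itemize}
\item For $n=k$ we have $a=0$, and
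\[
\Lambda_p(n,n)=\frac{p\,n^{1-2/p}}{2(p+2)}\left(\frac{2\sqrt\pi\,\Gamma(p/2+1)}{\Gamma((p+1)/2)}\right)^{2/p}.
\]
This is the asymptotic value that follows from Kabluchko et al.\ (2020) and Dadoun et al.\ (2023). Theorem \ref{main} adds a rate that is uniform in $p$.
\item For $p=2$ we obtain $\Lambda_2=1$. Lemma \ref{lp} gives the exact moment $d/(d+2)$ of the unit ball, in agreement with Lemma \ref{schatten}.
\item For $p=4$, put $r=(N-m)/(N+m)$ and $\xi=(1+\sqrt{1+3r^2})/3$. Then
\[
\Lambda_4(n,k)=\frac{(n+k)^{3/2}\,(\xi-r^2)}{3\sqrt{nk\,\xi}} .
\]
\end{itemize}

\section{Conclusions}
Averaged least squares is ridge regression exactly when two moment conditions hold. We have found the resulting strength for entrywise, budget and Schatten sets of every size, and shown that the same strength governs other powers of the residual norm. For general $p$, the Schatten formula is an approximation with an optimal uniform rate, and we have not tracked the numerical value of its constant. Finding that constant and the next term of the expansion are natural further questions.

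\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aomoto, K. (1987). Jacobi polynomials associated with Selberg integrals. \emph{SIAM J. Math. Anal.} 18.

Barthe, F., O. Gu\'edon, S. Mendelson and A. Naor (2005). A probabilistic approach to the geometry of the $\ell_p^n$-ball. \emph{Ann. Probab.} 33.

Bekerman, F., T. Lebl\'e and S. Serfaty (2018). CLT for fluctuations of $\beta$-ensembles with general potential. \emph{Electron. J. Probab.} 23.

Bertsimas, D. and M. Copenhaver (2018). Characterization of the equivalence of robustification and regularization in linear and matrix regression. \emph{European J. Oper. Res.} 270.

Bertsimas, D. and Y. Ma (2023). Robust regression over averaged uncertainty. arXiv:2311.06960.

Bishop, C. (1995). Training with noise is equivalent to Tikhonov regularization. \emph{Neural Comput.} 7.

Bizeul, P., B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

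Dadoun, B., M. Fradelizi, O. Gu\'edon and P.-A. Zitt (2023). Asymptotics of the inertia moments and the variance conjecture in Schatten balls. \emph{J. Funct. Anal.} 284. arXiv:2111.07803.

Dworaczek Guera, C., R. Memin and M. Pain (2025). CLT for $\beta$-ensembles with Freud weights, application to the KLS conjecture in Schatten balls. arXiv:2511.05386.

El Ghaoui, L. and H. Lebret (1997). Robust solutions to least-squares problems with uncertain data. \emph{SIAM J. Matrix Anal. Appl.} 18.

Guillin, A., P. Le Bris and P. Monmarch\'e (2023). On systems of particles in singular repulsive interaction in dimension one: log and Riesz gas. \emph{J. \'Ec. polytech. Math.} 10.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91.

Juhos, M., Z. Kabluchko and J. Prochno (2024). Asymptotic theory of Schatten classes. arXiv:2404.07145.

Kabluchko, Z., J. Prochno and C. Th\"ale (2020). Exact asymptotic volume and volume ratio of Schatten unit balls. \emph{J. Approx. Theory} 257.

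K\"onig, H., M. Meyer and A. Pajor (1998). The isotropy constants of the Schatten classes are bounded. \emph{Math. Ann.} 312.

Ledoux, M. and I. Popescu (2009). Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities. \emph{J. Funct. Anal.} 257.

Saff, E. and V. Totik (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Sonnleitner, M. (2025). Next-order asymptotics for the volume of Schatten balls. arXiv:2512.04933.
\par\endgroup

\section*{Appendix}
\appendix
\section{Proof for Lemma \ref{endpoint}}\label{appA}
Let $0<a<1$ and $z=(1+a)/(2\sqrt a)$. Laplace's integral for the Legendre function gives $M_r(a)=a^{r/2}P_r(z)$, so $\psi=P_{s-1}(z)/P_s(z)$. The standard relations
\[
(z^2-1)P_s'=s(zP_s-P_{s-1}),\qquad(z^2-1)P_{s-1}'=s(P_s-zP_{s-1})
\]
give
\[
(z^2-1)\frac{\mathrm d\psi}{\mathrm dz}=s(\psi^2-2z\psi+1)=s(\psi-\sqrt a)(\psi-1/\sqrt a).
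\]
This is negative, because $M_s<M_{s-1}<M_s/a$. Since $z$ decreases in $a$, the function $\psi$ is strictly increasing in $a$. It is continuous at $1$, with $\psi(1)=1$.

As $a\to0$, we have $\sqrt a\,M_{s-1}=\E[\sqrt{a/T}\,T^{s-1/2}]\to0$ by bounded convergence, since $s\ge1/2$. Also $M_s(a)\ge M_s(0)>0$. Thus $\psi$ is continuous at $0$. \qed

\medskip
For later use, the three-term recurrence of the Legendre functions reads
\begin{equation}\label{rec}
(s+1)M_{s+1}=(2s+1)\frac{1+a}2M_s-saM_{s-1}.
\end{equation}

\section{Proof for Lemma \ref{schatten}}\label{appB}
By scaling we take $\rho=1$. We assume $p<\infty$ until Section \ref{pinf}. The plan is to pass to a log-gas, couple its ordered points with an explicit measure $\mu$, and compute the error of this coupling.

\subsection{Reduction to a Log-Gas}
Put $\alpha=N-m$ and
\[
\kappa=\frac{N+m}{M_s(a)},\qquad V(x)=\frac{\kappa x^p}p,\qquad H=\frac p{p+2}\cdot\frac{N(1-\sqrt a)^2+m(1+\sqrt a)^2}4 .
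\]
Then $\Lambda_p=(\kappa/d)^{2/p}H$, $\kappa\ge N+m$ and $H\ge m/12$.

Let $\bm G\in\R^{n\times k}$ have density proportional to $\exp(-\kappa\|\bm G\|_{\mathcal S_p}^p/p)$. By the Jacobian of the singular value decomposition (Juhos et al.\ 2024, Proposition 2.4), its singular values $0<\sigma_1<\dots<\sigma_m$ have density proportional to
\begin{equation}\label{gas}
\prod_{i<j}(\sigma_j^2-\sigma_i^2)\prod_i\sigma_i^\alpha e^{-V(\sigma_i)} .
\end{equation}
By (\ref{radial}),
\[
\E\sum_i\sigma_i^2=\zeta\,(d/\kappa)^{2/p}\,\E\|\D\|_{F_2}^2,\qquad
\zeta=\Big(\frac pd\Big)^{2/p}\frac{\Gamma(1+(d+2)/p)}{\Gamma(1+d/p)} .
\]
The inequalities $\log x\le(\log\Gamma)'(1+x)\le\log(1+x)$ give
\[
0\le\log\zeta\le\frac2p\log\Big(1+\frac{p+2}d\Big)\le\frac6d\le\frac6N .
\]
It therefore suffices to prove
\begin{equation}\label{goal}
\Big|\E\sum_i\sigma_i^2-H\Big|\le\frac{Cm}N .
\end{equation}

Statement (\ref{goal}) makes sense under (\ref{gas}) for any real $\alpha\ge0$, with $N=m+\alpha$. Both sides are continuous as $\alpha\downarrow0$, by Lemma \ref{endpoint} and dominated convergence. So we may assume that $\alpha$ is a positive real number, and hence that $0<a<1$.

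\subsection{The Equilibrium Measure}
For $\operatorname{Re}z>0$, define the analytic function
\begin{equation}\label{h}
h(z)=\E\,\frac{z^s-T^s}{z-T}=s\int_0^1\E\big(\tau z+(1-\tau)T\big)^{s-1}\dd\tau ,
\end{equation}
which is positive on $(0,\infty)$. On $I=[\sqrt a,1]$, define
\[
\mathrm d\mu(x)=\frac{\kappa h(x^2)}{\pi x}\sqrt{(1-x^2)(x^2-a)}\dd x,\qquad\varphi(x)=\frac x{\kappa h(x^2)} .
\]
We claim that $\mu(I)=m$, that $\int x^2\dd\mu=H$, and that in the interior of $I$
\begin{align}
V'(x)&=\frac\alpha x+\sum_\pm\pv\int\frac{\mathrm d\mu(\bar x)}{x\pm\bar x},\label{eq1}\\
2x&=V''(x)\varphi(x)+\frac{\alpha\varphi(x)}{x^2}+\sum_\pm\pv\int\frac{\varphi(x)\pm\varphi(\bar x)}{(x\pm\bar x)^2}\dd\mu(\bar x).\label{eq2}
\end{align}

Let $D(z)=\sqrt{(z-a)(z-1)}$ be the branch on $\mathbb C\setminus[a,1]$ with $D(z)\sim z$ at infinity. Then $\E(z-T)^{-1}=1/D(z)$. Put
\[
g(z)=\frac1{2z}\Big(\kappa D(z)\,\E\frac{T^s}{z-T}-\alpha\Big).
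\]
The singularity at $0$ is removable, because $D(0)=-\sqrt a$ and $\kappa\sqrt aM_{s-1}=\alpha$ by (\ref{aeq}). At infinity, (\ref{rec}) gives
\[
g(z)=\frac{\kappa M_s-\alpha}{2z}+\frac\kappa{2z^2}\Big(M_{s+1}-\frac{1+a}2M_s\Big)+O(z^{-3})=\frac mz+\frac H{z^2}+O(z^{-3}).
\]
Near $[a,1]$ we have $2zg(z)=\kappa z^s-\alpha-\kappa D(z)h(z)$. The boundary values on $[a,1]$ are thus
\[
g(u\pm i0)=\frac{\kappa u^s-\alpha}{2u}\mp i\,\frac{\kappa h(u)}{2u}\sqrt{(1-u)(u-a)} .
\]
Cauchy's formula now gives $g(z)=\int(z-x^2)^{-1}\dd\mu(x)$, and the two moments of $\mu$ follow from the expansion at infinity. The real part of the boundary values gives (\ref{eq1}).

By (\ref{eq1}) and the Hilbert transform of the semicircle,
\begin{align*}
\Big(V'(x)-\frac\alpha x\Big)\varphi(x)&-\sum_\pm\int\frac{\varphi(x)\pm\varphi(\bar x)}{x\pm\bar x}\dd\mu(\bar x)
=\pv\int\frac{2\bar x\varphi(\bar x)}{x^2-\bar x^2}\dd\mu(\bar x)\\
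&=\frac1\pi\,\pv\int_a^1\frac{\sqrt{(1-u)(u-a)}}{x^2-u}\dd u=x^2-\frac{1+a}2 .
\end{align*}
The integrands on the far left are smooth, so we may differentiate in $x$. The terms containing $\varphi'(x)$ cancel by (\ref{eq1}), and (\ref{eq2}) remains.

\subsection{Two Exact Identities}
Let $\Omega$ be the disjoint union of two copies of $I^2$ and one copy of $I$. Give it the measure $\omega$ that equals $\frac12\mu\otimes\mu$ on each copy of $I^2$ and $\alpha\mu$ on $I$. Then $\omega(\Omega)=Nm$. For a function $\chi$ on $I$, define $[\chi]$ on the three parts of $\Omega$ by
\[
\frac{\chi(x)-\chi(\bar x)}{x-\bar x},\qquad\frac{\chi(x)+\chi(\bar x)}{x+\bar x},\qquad\frac{\chi(x)}x .
\]
If $\chi$ is piecewise Lipschitz with finitely many jumps, then $[\chi]$ is $\omega$-integrable. Multiply (\ref{eq1}) and (\ref{eq2}) by such a $\chi$, integrate against $\mu$, and symmetrize in $x,\bar x$. This gives
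\begin{equation}\label{weak}
\int V'\chi\dd\mu=\int_\Omega[\chi]\dd\omega,\qquad
\int2x\chi\dd\mu=\int V''\varphi\chi\dd\mu+\int_\Omega[\varphi][\chi]\dd\omega .
\end{equation}
To justify the symmetrization, carry it out on $|x-\bar x|>\epsilon$ and let $\epsilon\to0$. The truncated principal values converge boundedly, because the density of $\mu$, extended by zero, is H\"older continuous.

Divide $I$ into consecutive intervals $I_1,\dots,I_m$, each of $\mu$-mass one. Define
\[
S(x)=\sigma_i\ \ (x\in I_i),\qquad\delta(x)=S(x)-x,\qquad t=[S]=1+[\delta].
\]
Let $\Omega_0$ be the union of the squares $I_i^2$ in both copies of $I^2$, and let $\Omega_1=\Omega\setminus\Omega_0$. Then $\omega(\Omega_0)=m$. Because the $\sigma_i$ are ordered, $t>0$ on $\Omega_1$ and $t\ge0$ on $\Omega_0$.

The density (\ref{gas}) vanishes on the boundary of its domain, and $1/\sigma_i$ and $1/|\sigma_i-\sigma_j|$ are integrable against it. For a $C^1$ vector field $v$ such that $v$ and its derivatives grow at most polynomially, integration by parts gives
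\begin{equation}\label{ibp}
\E\sum_iV'(\sigma_i)v_i=\E\Big[\operatorname{div}v+\alpha\sum_i\frac{v_i}{\sigma_i}+\sum_{i<j}\sum_\pm\frac{v_i\pm v_j}{\sigma_i\pm\sigma_j}\Big].
\end{equation}
Take first $v_i=\sigma_i$, and then the constant field $v_i=\int_{I_i}\chi\dd\mu$ for a smooth nonrandom $\chi$. We obtain
\begin{equation}\label{disc}
\E\int V'(S)S\dd\mu=Nm,\qquad\E\int V'(S)\chi\dd\mu=\E\int_{\Omega_1}\frac{[\chi]}t\dd\omega .
\end{equation}

Define
\[
B=\big(V'(S)-V'(x)\big)\delta\ge0,\qquad R=V'(S)-V'(x)-V''(x)\delta .
\]
By (\ref{disc}) with $\chi(x)=x$, we have $\E\int V'(S)\delta\dd\mu=Nm-\E\int_{\Omega_1}t^{-1}\dd\omega$. By (\ref{weak}) with $\chi=\delta$, we have $\int V'(x)\delta\dd\mu=\int_\Omega t\dd\omega-Nm$. Subtracting, and using $\omega(\Omega_1)=Nm-m$, gives the first identity:
\begin{equation}\label{id1}
\E\left[\int B\dd\mu+\int_{\Omega_1}\frac{(t-1)^2}t\dd\omega+\int_{\Omega_0}t\dd\omega\right]=2m .
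\end{equation}
All three terms are nonnegative.

Next, the second formula of (\ref{weak}) with $\chi=\delta$ reads
\[
\int2x\delta\dd\mu=\int\big(V'(S)-V'(x)-R\big)\varphi\dd\mu+\int_\Omega[\varphi](t-1)\dd\omega .
\]
Take expectations, and evaluate the two terms containing $V'$ by (\ref{disc}) and (\ref{weak}) with $\chi=\varphi$. This gives the second identity:
\begin{equation}\label{id2}
\E\int2x\delta\dd\mu=\E\left[\int_{\Omega_1}[\varphi]\frac{(t-1)^2}t\dd\omega+\int_{\Omega_0}[\varphi](t-2)\dd\omega-\int\varphi R\dd\mu\right].
\end{equation}
The same expression $(t-1)^2/t$ appears in both identities. Since $\sum_i\sigma_i^2-H=\int(2x\delta+\delta^2)\dd\mu$, they imply
\begin{equation}\label{three}
\Big|\E\sum_i\sigma_i^2-H\Big|\le4m\sup_\Omega|[\varphi]|+\E\int\delta^2\dd\mu+\E\int\varphi|R|\dd\mu .
\end{equation}
The next three sections bound the three terms on the right by $Cm/N$.

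\subsection{Bounds on $\varphi$ and $\mu$}
Write $L=p(1-x)$ for $x\in I$. We show that
\begin{equation}\label{phi}
\frac{\varphi(x)}x\le\frac{C(1+L)}{Np},\qquad|\varphi'(x)|\le\frac CN .
\end{equation}
Since $1+L\le2p$, these bounds give $|[\varphi]|\le C/N$, as required. With $u=x^2$, we have
\[
\frac{\varphi(x)}x=\frac1{\kappa h(u)},\qquad\varphi'(x)=\frac1{\kappa h(u)}-\frac{2uh'(u)}{\kappa h(u)^2}.
\]

\emph{Case $p\le8$.} By (\ref{h}), $h(u)\ge s\ge1/2$ if $s\le1$, and $h(u)\ge M_{s-1}\ge M_s$ if $s\ge1$. In both cases $\kappa h(u)\ge N/2$. Differentiating (\ref{h}) gives $|uh'(u)|\le|s-1|h(u)\le3h(u)$. This proves (\ref{phi}).

\emph{Case $p>8$.} Put
\[
U=s(1-T)=s(1-a)\sin^2(\theta/2),\qquad\varepsilon=\min\{1,(s(1-a))^{-1/2}\}.
\]
Then $\mathbb P(U\le1)\ge2\varepsilon/\pi$, and $\mathbb P(U\le w)\le\varepsilon\max\{1,\sqrt w\}$ for all $w\ge0$. Hence, for $0<b\le1$,
\begin{equation}\label{lap}
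\E e^{-bU}=\int_0^\infty e^{-w}\,\mathbb P(U\le w/b)\dd w\le2\varepsilon b^{-1/2}.
\end{equation}
In particular $M_s\le\E e^{-U}\le2\varepsilon$, so $\kappa\varepsilon\ge N/2$.

Let $\ell=s(1-u)$, which lies in $[L/2,L]$. In (\ref{h}),
\[
\tau u+(1-\tau)T=1-\frac{\tau\ell+(1-\tau)U}s .
\]
For a lower bound on $h$, restrict to $U\le1$ and $\tau\le1/(1+L)$, where the integrand is at least $(1-2/s)^{s-1}\ge c$. For upper bounds on $h$ and $h'$, use (\ref{lap}) and the inequality $(1-w/s)^{s-2}\le e^{-w/2}$ for $0\le w\le s$. We obtain
\begin{equation}\label{hb}
\frac{c\varepsilon p}{1+L}\le h(u)\le C\varepsilon p,\qquad
0\le h'(u)\le C\varepsilon p^2\int_0^1\frac{\tau e^{-\tau L/4}}{\sqrt{1-\tau}}\dd\tau\le\frac{C\varepsilon p^2}{(1+L)^2}.
\end{equation}
Together with $\kappa\varepsilon\ge N/2$, this proves (\ref{phi}).

We also need two bounds on $\mu$ when $p(1-\sqrt a)>8$. In that case $p>8$ and $s(1-a)>4$, so $\varepsilon=(s(1-a))^{-1/2}$. The interval $J=[1-1/p,1]$ lies in $I$. The density of $\mu$ is
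\[
\frac\kappa\pi\,h(u)\sqrt{\ell/s}\,\sqrt{1-a/u}.
\]
On $I$ we have $1-a/u\le1-a$. On $J$ we have $1-a/u\ge u-a\ge1-a-1/s\ge\frac34(1-a)$. By (\ref{hb}), the density is at most $C\kappa\sqrt L$ on $I$ and at least $c\kappa\sqrt L$ on $J$. Therefore
\begin{equation}\label{mub}
\mu(J)\ge\frac{c\kappa}p,\qquad\int(1+L)e^{-L/4}\dd\mu\le\frac{C\kappa}p .
\end{equation}

\subsection{The Quadratic Term}
Let $\Phi(w)=\min\{w^2,|w|\}$. We have $\Phi(t-1)\le2(t-1)^2/t$ for $t>0$, and $\Phi(t-1)\le t+1$ for $t\ge0$. So (\ref{id1}) gives
\begin{equation}\label{energy}
\E\int B\dd\mu\le2m,\qquad\E\int_\Omega\Phi([\delta])\dd\omega\le5m .
\end{equation}
For one choice of sign, $|\delta(x)\pm\delta(\bar x)|\ge|\delta(x)|$. Also $|x\pm\bar x|\le2$ and $x\le1$. Hence
\[
\int_\Omega\Phi([\delta])\dd\omega\ge\Big(\frac m8+\alpha\Big)\int\Phi(\delta)\dd\mu ,
\]
and so $\E\int\Phi(\delta)\dd\mu\le40m/N$.

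To pass from $\Phi(\delta)$ to $\delta^2$, let $w_i=\max\{\sigma_i-2,0\}$ and apply (\ref{ibp}) with $v_i=w_i^2$. We have $V'(\sigma_i)\ge\kappa$ when $w_i>0$. We also have $v_i/\sigma_i\le w_i$ and $(v_i\pm v_j)/(\sigma_i\pm\sigma_j)\le w_i+w_j$. Thus
\[
\kappa\,\E\sum_iw_i^2\le\big(2+\alpha+2(m-1)\big)\,\E\sum_iw_i\le\kappa\,\E\sum_iw_i .
\]
On $I_i$ we have $w_i\le\Phi(\delta)$. Considering $|\delta|\le4$ and $\delta>4$ separately, we also have $\delta^2\le4\Phi(\delta)+4w_i^2$. It follows that
\[
\E\int\delta^2\dd\mu\le8\,\E\int\Phi(\delta)\dd\mu\le\frac{320m}N .
\]

\subsection{The Remainder Term}
By (\ref{energy}), it suffices to prove that, for every configuration $\sigma$,
\begin{equation}\label{rem}
N\int\varphi|R|\dd\mu\le C\int B\dd\mu+C\int_\Omega\Phi([\delta])\dd\omega .
\end{equation}
If $p=1$, then $R=0$. So let $b=p-1>0$ and $r=S/x$. We will use
\begin{equation}\label{bern}
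|r^b-1|\ge\frac{b|r-1|}{1+b|r-1|}\qquad(b\ge1).
\end{equation}
For $r\ge1$ this follows from Bernoulli's inequality. For $r<1$ it follows from $r^b\le e^{-b(1-r)}\le1/(1+b(1-r))$.

\medskip
\emph{Case $p(1-\sqrt a)\le8$.} For $r\ne1$, put $\vartheta=b(r-1)/(r^b-1)$. Then
\[
B=\kappa x^p(r^b-1)(r-1),\qquad xR=\kappa x^p(r^b-1)(1-\vartheta).
\]
By the mean value theorem, $\vartheta$ lies between $1$ and $r^{1-b}$. This gives $|1-\vartheta|\le p|r-1|$ when $b\le1$ or $r>1$. When $b>1$ and $r<1$, (\ref{bern}) gives $1\le\vartheta\le1+b|r-1|$, and the same bound holds. Hence $x|R|\le pB$. Since $L\le8$ on $I$, (\ref{phi}) gives $N\varphi|R|\le CB$, which proves (\ref{rem}).

\medskip
\emph{Case $p(1-\sqrt a)>8$.} Here $V'$ is increasing and convex, so $R\ge0$. If $p\delta\ge(1+L)/2$, then $R\le V'(S)-V'(x)$, and so $(1+L)R/p\le2B$.

If $p\delta<(1+L)/2$, then both $x$ and $S$ are at most $1-(L-1)/(2p)$. Between them, $V''\le C\kappa pe^{-L/4}$ and $V'''\le C\kappa p^2e^{-L/4}$, because $p>8$. Taylor's formula gives $R\le C\kappa e^{-L/4}\Phi(p\delta)$. In both situations, (\ref{phi}) yields
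\begin{equation}\label{point}
N\varphi R\le CB+C(1+L)e^{-L/4}\,\frac\kappa p\,\Phi(p\delta).
\end{equation}

To bound the last term, we compare $x$ with a point $\bar x\in J$, where the potential is strongly convex. There $\bar x^{\,b}\ge1/e$, so (\ref{bern}) gives
\[
B(\bar x)\ge c\kappa\min\{1,p|\delta(\bar x)|\}\,|\delta(\bar x)|=c\,\frac\kappa p\,\Phi(p\delta(\bar x)).
\]
We have $p|x-\bar x|\le1+L$. Moreover $\Phi(w+\bar w)\le4\Phi(w)+4\Phi(\bar w)$, and $\Phi(\xi w)\le\xi^2\Phi(w)$ for $\xi\ge1$. Therefore
\[
\frac\kappa p\,\Phi(p\delta(x))\le CB(\bar x)+\frac{4\kappa}p(1+L)^2\,\Phi\Big(\frac{\delta(x)-\delta(\bar x)}{x-\bar x}\Big).
\]
Average over $\bar x\in J$ with respect to $\mu$, and use the first bound in (\ref{mub}):
\[
\frac\kappa p\,\Phi(p\delta(x))\le\frac{Cp}\kappa\int B\dd\mu+C(1+L)^2\int\Phi\Big(\frac{\delta(x)-\delta(\bar x)}{x-\bar x}\Big)\dd\mu(\bar x).
\]
Insert this into (\ref{point}) and integrate in $x$. The second bound in (\ref{mub}) and the inequality $(1+L)^3e^{-L/4}\le C$ give (\ref{rem}).

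All three terms in (\ref{three}) are thus at most $Cm/N$. This proves (\ref{goal}), and with it the lemma for $p<\infty$.

\subsection{The Case $p=\infty$}\label{pinf}
This case is an instance of the integral of Aomoto (1987), and we include the short argument. The singular values of $\D$ have the density (\ref{gas}) with $V=0$, restricted to $\sigma_m<1$. The field $v_i=\sigma_i-\sigma_i^3$ vanishes at $\sigma_i=0$ and $\sigma_i=1$, so (\ref{ibp}) applies for all $\alpha\ge0$. It gives
\[
0=Nm-(N+m+1)\,\E\sum_i\sigma_i^2 .
\]
Hence $\E\|\D\|_{F_2}^2=nk/(n+k+1)$, and its ratio to $\Lambda_\infty(n,k)$ is $1-1/(n+k+1)$. \qed

\end{document}
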